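# The Exact Price of Complexity in the Intervals Model Selection Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kearns, Mansour, Ng and Ron compared model selection methods on the problem of learning a noisy step function on $[0,1]$. They singled out the *penalty-based* methods, which minimize a function $G(\hat\epsilon(d),d/m)$ of the training error and the complexity per example. We ask which of these methods converge to the optimal error on that problem. The answer is governed by one piecewise linear function,

$$\psi(e,\alpha)=\inf_{j=1,2,\ldots}\Big(1+\frac1j\Big)\Big(e+\frac{j\alpha}{2}\Big).$$

We compute the limiting training curve, and the generalization error at its corners, in closed form. We then prove the following.

- A strictly increasing $G$ is consistent for all targets and all input-dependent noise rates if and only if $G(e,\alpha)\ge G(\min\{\psi(e,\alpha),1/2\},0)$.
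- Both penalty-based methods of the original study fail this test. Its Guaranteed Risk Minimization rule overfits forever at every constant noise rate above $10/21$, and the smallest penalty multiplier that repairs it is $\sqrt2$. Its Minimum Description Length rule recovers at every constant noise rate, but no multiplier repairs it when the noise varies.
- The function $\psi$ is also the best guarantee that training error and complexity can give. A method with no tuning parameter meets it at every sample size, up to $O(\sqrt{\ln m/m})$.
- On targets with $s$ alternations, every consistent penalty-based method can be forced to have error $\Omega(\sqrt{s/m})$. The method just mentioned has error $O((s/m)\ln(m/s))+o(1)$.

**Keywords:** model selection, minimal penalty, consistency, structural risk minimization, minimum description length principle

## 1. Introduction

A complexity penalty that is too small lets the learner fit noise, and one that is too large hides real structure. Uniform convergence bounds give penalties that are large enough. They do not say where the boundary lies, and in practice they are usually shrunk before use.

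The study of Kearns, Mansour, Ng and Ron (1997), hereafter KMNR, is a case in point. To make Vapnik's Guaranteed Risk Minimization (GRM) competitive on their *intervals problem*, they removed a logarithmic factor from its penalty. They compared the result with a Minimum Description Length (MDL) rule at noise rates up to $0.4$. GRM was cautious throughout, while MDL passed through a period of overfitting that lengthened with the noise. They regarded both tendencies as effects that enough data would overcome. We determine exactly when enough data does so, for these two rules and for every strictly increasing rule of the same form.

Sufficient conditions for consistency are classical (Vapnik, 1982; Lugosi & Zeger, 1996), and the intervals problem has remained a benchmark for new penalties (Bartlett, Boucheron, & Lugosi, 2002). Exact minimal penalties are known for least squares (Birgé & Massart, 2007), but the survey of Arlot (2019, Section 8.3.1) reports no such theory for classification error. Viswanathan, Wallace, Dowe and Korb (1999) attributed the behavior of KMNR's MDL rule to its code. Grünwald and Langford (2007) proved that MDL classification can be inconsistent. Zhu and Srebro (2025) found its worst-case limiting error for each multiplier, and Zhu, Ohannessian and Srebro (2026) treat Bayesian analogues. The lower bounds in these last three papers use hypothesis classes and priors built for the purpose. Here the classes are fixed in advance, the penalty is arbitrary, and the condition is both necessary and sufficient.

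Some of our tools have a history in physics. Penalized error minimization on a line is the ground state problem for a random field Ising chain. Its solution by a bounded random walk, and energy formulas like the first one in Equation (4), go back to Derrida, Vannimenus and Pomeau (1978). Allahverdyan and Galstyan (2009) apply this method to hidden Markov decoding, and obtain the decoding error by simulation. The switch points we use are the extrema of Neveu and Pitman (1989); see also Collin, Giacomin and Hu (2024). We prove what we need from scratch.

### Outline of the Paper

Section 2 gives definitions. Section 3 describes the training error minimizers by means of a bounded counter, and Section 4 uses the counter to compute their errors. Section 5 characterizes the consistent penalties and treats GRM and MDL. Section 6 shows that $\psi$ can be guaranteed at every sample size. Section 7 shows what consistency costs a penalty-based method, and Section 8 concludes.

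## 2. Definitions

As in the experiments of KMNR, inputs are uniform on $[0,1]$. Labels are $\pm1$. A *source* is a measurable function $u(x)=\Pr[y=+1\mid x]$, and its *noise rate* is $\eta(x)=\min\{u(x),1-u(x)\}$. A *problem* is a source with $\eta(x)<1/2$ everywhere. It amounts to a target function $f$ whose label at $x$ is flipped with probability $\eta(x)$. KMNR take $\eta$ constant. We write

$$\epsilon(h)=\Pr[h(x)\ne y],\qquad \epsilon^*=\int_0^1\eta(x)\,dx,\qquad \rho(h)=\Pr[h(x)\ne f(x)].$$

Thus $\epsilon(h)-\epsilon^*=\int_{\{h\ne f\}}(1-2\eta)$.

For even $d\ge0$, the class $F_d$ consists of the functions that equal $+1$ on a union of at most $d/2$ intervals and $-1$ elsewhere. It has VC dimension $d$. It differs from the class with $d$ alternations only in how the two ends of $[0,1]$ are counted. Throughout, $d$ is even.

Sort the $m$ examples so that $x_1<\cdots<x_m$. Let $M(d)$ be the least number of training mistakes in $F_d$, and let $\hat\epsilon(d)=M(d)/m$. The *cell* of $x_i$ is the set of points whose nearest input is $x_i$. A labeling of the sample is extended to $[0,1]$ by making it constant on cells, so that alternations fall midway between inputs. The learning algorithm returns a minimizer $\tilde h_d\in F_d$ of this form. Ties are broken arbitrarily unless we say otherwise.

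A *penalty function* is a continuous $G:[0,1]\times[0,\infty)\to\mathbb R$ that is nondecreasing in both arguments, with $G(\cdot,0)$ strictly increasing on $[0,1/2]$. It is *strict* if it is strictly increasing in both arguments. The associated algorithm outputs $\tilde h_{\tilde d}$, where $\tilde d$ is the smallest minimizer of $G(\hat\epsilon(d),d/m)$. It is *consistent* on a problem if $\epsilon(\tilde h_{\tilde d})\to\epsilon^*$ in probability. The rules of KMNR are the case $\kappa=1$ of

$$\mathrm{GRM}_\kappa(e,\alpha)=e+\kappa\big(\alpha+\sqrt{\alpha^2+e\alpha}\big),\qquad \mathrm{MDL}_\kappa(e,\alpha)=\mathcal H(e)+\kappa\mathcal H(\alpha). \tag{1}$$

Here $\mathcal H$ is the binary entropy, set equal to $1$ beyond $1/2$.

The function $\psi$ of the abstract is concave and is itself a strict penalty function. For $\alpha>0$ its infimum is attained at a $j$ with $\binom j2\le e/\alpha\le\binom{j+1}2$. The inequality of arithmetic and geometric means, and the choice $j=\max\{1,\lceil\sqrt{2e/\alpha}\rceil\}$, give

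$$e+\sqrt{2e\alpha}+\alpha/2\;\le\;\psi(e,\alpha)\;\le\; e+\sqrt{2e\alpha}+\alpha. \tag{2}$$

We use two standard facts. First, $\epsilon_{opt}(d)=\inf_{h\in F_d}\epsilon(h)$ tends to $\epsilon^*$. The second is *uniform convergence* (Vapnik, 1982): for every $\delta>0$ there is an $\alpha>0$ such that, with high probability, training and generalization errors differ by at most $\delta$ on all $F_d$ with $d\le\alpha m$. Here and below, "with high probability" means with probability tending to $1$, and limits of random quantities are in probability.

## 3. Training Error Minimization by a Counter

Extend the sorted labels by $y_i=-1$ for $i>m$. The *counter of height $c$* is the sequence

$$A_0=0,\qquad A_i=\min\{c,\max\{0,A_{i-1}+y_i\}\}.$$

Step $i$ is *blocked* if $A_i=A_{i-1}$. Let $V_c$ be the number of upward moves. The counter ends at $0$, so there are also $V_c$ downward moves.

For $c\ge1$, call $0$ and $c$ the *walls*, and give them the signs $-1$ and $+1$. Cut the path at every visit to a wall. Each resulting piece is a blocked step, a *loop* that returns to the wall it left, or a *crossing* from one wall to the other. Let $d_c$ be the number of crossings, and define

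- $h_c(i)$, the sign of the wall at which the piece containing step $i$ ends;
- $g_c(i)$, the sign of the wall at which that piece begins.

So $h_c$ switches at the start of each crossing, and $g_c$ switches once the crossing is complete. Note that $h_c(i)=-1$ for $i>m$, and that $h_c$ has $d_c/2$ runs of $+1$. Call a loop and its steps *free* if only loops separate it from a later crossing.

**Lemma 1** *For every label sequence and every $c\ge1$:*

(a) *On the extended sequence, $h_c$ makes $V_c-cd_c/2$ mistakes and $g_c$ makes $V_c+cd_c/2$.*

(b) *$V_c=\min_d\{M(d)+cd/2\}$, and $h_c$ minimizes the training error in $F_{d_c}$.*

(c) *$d_c=2(V_c-V_{c-1})$.*

(d) *$M(d)=\max_{j\ge0}\{V_j-jd/2\}$ for every $d$, and the corners of this convex curve are the points $d_c$.*

(e) *Every training error minimizer in $F_{d_c}$ agrees with $h_c$ outside the free steps.*

**Proof:** (a) Both labelings are right on blocked steps and wrong on half of each loop. On a crossing of length $\ell$, $h_c$ is wrong $(\ell-c)/2$ times and $g_c$ is wrong $(\ell+c)/2$ times. Loops and crossings have total length $2V_c$.

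(b) Let $h$ be a labeling with at most $d/2$ runs of $+1$, extended by $-1$. Its number of mistakes on unblocked steps is

$$V_c-\sum_{\text{runs of }+1}(\text{net change of the counter over the run})\;\ge\;V_c-cd/2. \tag{3}$$

By (a), $h_c$ attains this bound with $d=d_c$. The formula in (b) also holds for $c=0$, where $V_0=0$.

(c) Subtract $1$ from $A_i$ whenever the last wall visited up to time $i$ is $c$. The new sequence stays in $\{0,\ldots,c-1\}$. It makes the same moves as $A$, except on the final step of each crossing, where it is blocked at an end of its range. It is therefore the counter of height $c-1$, and it has $d_c/2$ fewer upward moves.

(d) Represent minimizers in $F_{d-2}$ and $F_{d+2}$ as step functions that begin at $-1$ and have exactly $d-2$ and $d+2$ switch points, all distinct. This is possible after padding with intervals that contain no input. From left to right, the difference of their switch counts moves from $0$ to $4$ in unit steps. At a point where it equals $2$ the two functions agree. Exchanging their parts to the right of that point gives two members of $F_d$. Hence $2M(d)\le M(d-2)+M(d+2)$.

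By convexity, $d$ attains the minimum defining $V_j$ for the integer $j=M(d)-M(d+2)$. This gives the formula. A corner is a $d$ that attains the minimum for two consecutive integers $c-1$ and $c$. By (b) and (c), this happens exactly when $d=d_c$.

(e) A minimizer must be right on all blocked steps and give equality in (3). So it has $d_c/2$ runs of $+1$, each taking the counter from $0$ to $c$. There are only $d_c/2$ upward crossings, so each run contains exactly one upward crossing and no downward one. To the left of its crossing the run contains no blocked step, and hence only free loops. To the right it contains every blocked step before the next crossing, and hence omits only free loops. □

In words, $d_c$ is the complexity reached by adding intervals for as long as each saves at least $c$ mistakes.

## 4. The Training and Generalization Curves

First let the labels form a two-sided independent sequence with $\Pr[y_i=+1]=u$. Put $v=1-u$, $\eta=\min\{u,v\}$ and $r=\eta/(1-\eta)$. A run of $c+1$ equal labels is a *reset*: whatever the earlier state, it drives the counter to a wall and ends with a blocked step. Resets occur infinitely often in both directions, so the labels determine a stationary ergodic counter. Define

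$$\nu_c=\frac{uv\,Q_c}{Q_{c+1}},\qquad \alpha_c=\frac{2(uv)^c}{Q_cQ_{c+1}},\qquad\text{where } Q_c=\sum_{i=0}^{c-1}u^iv^{c-1-i}. \tag{4}$$

These depend on $u$ only through $\eta$, and $\nu_0=0$.

**Lemma 2** *For the stationary counter of height $c\ge1$:*

(a) *Upward moves have frequency $\nu_c$, and crossings have frequency $\alpha_c=2(\nu_c-\nu_{c-1})$.*

(b) *A fresh independent label disagrees with $h_c(0)$ with probability $\nu_c+c\alpha_c/2$.*

(c) *$|u-v|\cdot\Pr[\text{step }0\text{ is free}]\le\alpha_c$.*

(d) *$\frac{c}{c+1}\eta\le\nu_c\le\frac{c}{2(c+1)}$, and the first inequality is strict if $0<\eta<1/2$. Also $\eta-r^c\le\nu_c\le\eta$ and $\nu_c\ge c^2\alpha_c/2$.*

**Proof:** The case $\eta=0$ is trivial, so let $\eta>0$. The counter is a birth and death chain, reversible with respect to $\pi(i)=u^iv^{c-i}/Q_{c+1}$. The counter of Section 3, run on $y_1,\ldots,y_n$, agrees with it between the first and last resets. So the identities of Lemma 1 hold for frequencies.

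(a) The frequency of upward moves is $u(1-\pi(c))=\nu_c$. Now use Lemma 1(c) and the identity $Q_c^2-Q_{c-1}Q_{c+1}=(uv)^{c-1}$.

(b) The value $h_c(0)$ is the sign of the first wall in $A_0,A_1,\ldots$, and $g_c(1)$ is the sign of the first wall in $A_0,A_{-1},\ldots$. By reversibility they have the same law. The label $y_1$ is independent of $g_c(1)$. So the required probability is $\Pr[y_1\ne g_c(1)]$, which is $\nu_c+c\alpha_c/2$ by Lemma 1(a).

(c) Assume $u\ne v$. For a piece starting at a given wall, let $X$ be the probability of a crossing, $P$ the probability of a loop, and $R$ the sum over loops of length times probability. Each loop of length $2k$ has probability $(uv)^k$, and their number is at most the Catalan number $C_{k-1}$. Hence

$$P\le\sum_{k\ge1}C_{k-1}(uv)^k=\eta,\qquad R\le\sum_{k\ge1}2kC_{k-1}(uv)^k=\frac{2uv}{|u-v|}.$$

A stay at this wall has $1/X$ pieces in expectation, including its final crossing. Each contributes $RX/(1-P)$ free steps in expectation. So the expected number of free steps per crossing is $R/(1-P)\le2\eta/|u-v|\le1/|u-v|$.

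(d) We have $\eta-\nu_c=\eta^{c+1}/Q_{c+1}$. Here $Q_{c+1}\ge(1-\eta)^c$, and $Q_{c+1}\ge(c+1)\eta^c$ with strict inequality if $\eta<1/2$. This gives the bounds involving $\eta$.

The remaining two bounds use the inequality of means. Applied to each monomial, it gives $(u+v)Q_{c+1}\le(c+1)(u^{c+1}+v^{c+1})$. So the probability of a blocked step satisfies $1-2\nu_c=(u^{c+1}+v^{c+1})/Q_{c+1}\ge1/(c+1)$. It also gives $Q_c^2\ge c^2(uv)^{c-1}$, which is equivalent to $\nu_c\ge c^2\alpha_c/2$. □

For a general source, let $\bar\nu_c$ and $\bar\alpha_c$ be the averages of (4) over $x$, with $u=u(x)$.

**Theorem 1** *For every source and every $c\ge1$, as $m\to\infty$,*

$$\frac{d_c}{m}\to\bar\alpha_c,\qquad \hat\epsilon(d_c)\to\bar\nu_c-\frac c2\bar\alpha_c,\qquad \epsilon(h_c)\to\bar\nu_c+\frac c2\bar\alpha_c .$$

*However ties are broken, $|\epsilon(\tilde h_{d_c})-\epsilon(h_c)|\le\bar\alpha_c+o(1)$. Moreover, for each $\delta>0$ we have $\hat\epsilon(d)-T(d/m)\to0$ uniformly over $d\ge\delta m$, where*

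$$T(\alpha)=\max_{j\ge0}\{\bar\nu_j-j\alpha/2\}. \tag{5}$$

**Proof:** Let $\phi_i$ be $h_c(i)$, or the indicator that step $i$ is an upward move, or the indicator that it is free. Let $\phi(u)$ be its mean for the stationary counter. We claim that for every measurable $w$ with $|w|\le1$,

$$\frac1m\sum_i\phi_i\to\int\phi(u(x))\,dx,\qquad \sum_i\phi_i\int_{\text{cell of }x_i}w\;\to\;\int w(x)\phi(u(x))\,dx. \tag{6}$$

Observe that $\phi_i$ is determined by any window of labels containing a reset on each side of $i$.

Suppose first that $u$ and $w$ are step functions. On an interval where both are constant, the labels are independent of one another and of the gaps between inputs. The gaps are independent exponential variables divided by their sum, up to scale. Between the first and last resets in the interval, $\phi_i$ agrees with its stationary version. The ergodic theorem gives (6).

In general, choose step functions $u',w'$ within $\delta$ of $u,w$ in $L^1$. Couple the samples from $u$ and $u'$ so that they have the same inputs and an expected fraction at most $\delta$ of the labels differ. The two values of $\phi_i$ agree unless a label within distance $\ell$ of $i$ differs, or the second sample lacks a reset within distance $\ell$ on one side of $i$. The expected fraction of such indices is at most

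$$\beta=(2\ell+1)\delta+2(1-2^{-c})^{\lfloor\ell/(c+1)\rfloor}+o(1).$$

The squared cell lengths have expected sum $O(1/m)$. By Cauchy–Schwarz, the cells of these indices therefore have expected total length $O(\sqrt\beta)$. The same coupling shows that $\phi(u)$ is continuous in $u$. Letting $m\to\infty$, then $\delta\to0$, then $\ell\to\infty$ proves (6).

Upward moves give $V_c/m\to\bar\nu_c$, and Lemma 1 gives the first two limits. The third follows from Lemma 2(b), with $\phi_i=h_c(i)$ and $w=2u-1$. The bound for ties follows from Lemmas 1(e) and 2(c), with free steps and $w=|2u-1|$. Finally, (5) follows from Lemma 1(d), since only $j\le2/\delta$ matter when $d\ge\delta m$. □

For $c=1$ we recover $d_1\approx2\eta(1-\eta)m$, the leading term of KMNR's estimate of the complexity needed to fit the sample. In general the theorem says that

$$\epsilon(h_c)=\hat\epsilon(d_c)+c\,d_c/m+o(1). \tag{7}$$

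So the generalization error at a corner can be read from the training curve, with no knowledge of the noise. This already leads to $\psi$.

**Corollary 1** *For every source and every $c\ge1$, $\epsilon(h_c)\le\psi(\hat\epsilon(d_c),d_c/m)+o(1)$. Equality holds when $u\equiv1/2$.*

**Proof:** Let $e$ and $\alpha$ be the limits of $\hat\epsilon(d_c)$ and $d_c/m$. Lemma 2(d) gives $e\ge\binom c2\alpha$, with equality when $u\equiv1/2$. Hence for every integer $j\ge1$,

$$\Big(1+\frac1j\Big)\Big(e+\frac{j\alpha}2\Big)-(e+c\alpha)\;\ge\;\frac{(j-c)(j-c+1)}{2j}\,\alpha\;\ge\;0.$$

Both inequalities are equalities when $u\equiv1/2$ and $j=c$. □

## 5. The Consistent Penalty-Based Algorithms

We now state the main result.

**Theorem 2** *A strict penalty function $G$ is consistent on every problem if and only if*

$$G(e,\alpha)\;\ge\;G\big(\min\{\psi(e,\alpha),1/2\},\,0\big)\qquad\text{for all } e\in[0,1],\ \alpha>0. \tag{8}$$

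*The condition is necessary even if $G$ is not strict. If it fails at a point where $\psi(e,\alpha)\ge1/2$, then $G$ is inconsistent on a problem with constant noise.*

For rules with $G(e,0)=e$, the condition is simply $G\ge\min\{\psi,1/2\}$. In particular $\psi$ is consistent, and it cannot be lowered at any point where it is at most $1/2$. By (2), the minimal penalty is $\sqrt{2\hat\epsilon(d)\,d/m}$ plus a term between $d/2m$ and $d/m$.

The proof starts from a criterion for a single problem.

**Lemma 3** *Fix a problem and a penalty function $G$, and let $T$ be as in (5).*

(a) *If $G(T(\alpha),\alpha)>G(\epsilon^*,0)$ for all $\alpha>0$, then $G$ is consistent.*

(b) *If $G(T(\alpha),\alpha)<G(\epsilon^*,0)$ for some $\alpha>0$, then there is a $\beta>0$ such that $\epsilon(\tilde h_{\tilde d})\ge\epsilon^*+\beta$ with high probability.*

**Proof:** (a) Comparison with large fixed values of $d$ shows that the minimum of the criterion is at most $G(\epsilon^*,0)+o(1)$. Since $\epsilon^*<1/2$, this gives $\hat\epsilon(\tilde d)\le\epsilon^*+o(1)$. For each $\delta>0$, the continuous function $G(T(\alpha),\alpha)-G(\epsilon^*,0)$ has a positive minimum on $[\delta,2]$. As $\tilde d\le m+1$, Theorem 1 gives $\tilde d/m\to0$. Uniform convergence finishes the proof.

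(b) By continuity, $G(T(\alpha),\alpha)<G(\epsilon^*-\delta,0)$ for some $\delta>0$. Comparison with $d\approx\alpha m$ then shows that $\hat\epsilon(\tilde d)\le\epsilon^*-\delta$ with high probability.

The fraction of gaps between inputs that are shorter than $t/m$ tends to $1-\exp(-t)$. So there is a $\beta_0>0$ such that, with high probability, every set of at least $\delta m/2$ cells has total length at least $\beta_0$.

Fix a step function $f'$ with $\rho(f')\le\beta_0/2$. Its training error is at least $\epsilon^*-o(1)$, so it disagrees with $\tilde h_{\tilde d}$ on at least $\delta m-o(m)$ inputs. It is constant on all but a bounded number of their cells. Hence $\rho(\tilde h_{\tilde d})\ge\beta_0/2$ with high probability. Since $1-2\eta(x)>0$ everywhere, its integral over sets of measure at least $\beta_0/2$ is bounded away from zero. □

**Proof of Theorem 2:** Suppose (8) holds, and fix a problem and $\alpha>0$. We check the hypothesis of Lemma 3(a). If $\epsilon^*=0$, it follows from strictness. Otherwise Lemma 2(d) gives, for every $j\ge1$,

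$$T(\alpha)+j\alpha/2\;\ge\;\bar\nu_j\;>\;\frac{j}{j+1}\,\epsilon^*.$$

The infimum defining $\psi$ is attained, so $\psi(T(\alpha),\alpha)>\epsilon^*$. Also $1/2>\epsilon^*$. Thus (8) gives $G(T(\alpha),\alpha)>G(\epsilon^*,0)$.

Conversely, suppose (8) fails at $(e,\alpha)$, and put $b=\min\{\psi(e,\alpha),1/2\}$. Take any target. Let the noise rate be a constant $\eta<1/2$ on $[0,2b]$ and zero elsewhere. By Lemma 2(d), for every $j\ge1$,

$$\bar\nu_j\;\le\;\frac{j}{j+1}\,b\;\le\;e+j\alpha/2. \tag{9}$$

So $T(\alpha)\le e$. Meanwhile $\epsilon^*=2b\eta$ tends to $b$ as $\eta\to1/2$. For $\eta$ close to $1/2$ we get $G(T(\alpha),\alpha)\le G(e,\alpha)<G(\epsilon^*,0)$, and Lemma 3(b) applies. If $b=1/2$, the noise is constant. □

We now apply these results to the rules in (1). Part (d) below agrees with the classical consistency of MDL for well-specified models (Barron & Cover, 1991), and is included for the contrast with part (b).

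**Theorem 3** *Let $\kappa>0$.*

(a) *If $\kappa\ge\sqrt2$, then $\mathrm{GRM}_\kappa$ is consistent on every problem. If $\kappa<\sqrt2$, it is inconsistent on a problem with constant noise.*

(b) *$\mathrm{GRM}_1$ is inconsistent on every problem with $\epsilon^*>10/21$. Suppose also that ties are broken in favor of the $h_c$, and let $\delta>0$. Then for every constant noise rate close enough to $1/2$ and every target, $\rho(\tilde h_{\tilde d})\ge1/2-\delta$ with high probability.*

(c) *For every $\kappa$, $\mathrm{MDL}_\kappa$ is inconsistent on some problem.*

(d) *$\mathrm{MDL}_\kappa$ is consistent on all problems with constant noise if and only if $\kappa\ge1$.*

**Proof:** (a) If $\kappa\ge\sqrt2$, then $\mathrm{GRM}_\kappa\ge e+\alpha+\sqrt{2e\alpha}\ge\psi$ by (2). For the converse, take $\alpha=1/(c(c+1))$ and $e=\binom c2\alpha$. Then

$$\psi(e,\alpha)=e+c\alpha=\frac12,\qquad \mathrm{GRM}_\kappa(e,\alpha)=e+\kappa\alpha\Big(1+\sqrt{1+c(c-1)/2}\Big).$$

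If $\kappa<\sqrt2$, the second quantity is smaller for large $c$.

(b) Take $c=6$ above, so that $e=5/14$, $\alpha=1/42$ and $\mathrm{GRM}_1(e,\alpha)=10/21$. Inequality (9) with $b=1/2$ holds for every source. So $T(1/42)\le5/14$, and Lemma 3(b) applies whenever $\epsilon^*>10/21$.

Since $\mathrm{GRM}_1$ is concave, it selects a corner $d_c$, and this corner has training error at most $10/21+o(1)$. By Theorem 1 and Lemma 2(d), the limit of $\hat\epsilon(d_{100})$ is at least $99\eta/101$. This exceeds $10/21$ when $\eta\ge0.49$. As $\hat\epsilon(d_c)$ is nondecreasing in $c$, we then have $c<100$ with high probability. For each such $c$, (6) shows that $\rho(h_c)$ converges to the stationary probability that $h_c(0)$ is the less likely label. By continuity and symmetry, this tends to $1/2$ as $\eta\to1/2$.

(c) Take $e=1/4$ and let $\alpha\to0$. By (2), $\mathcal H(\psi(e,\alpha))-\mathcal H(e)$ has order $\sqrt\alpha$, while $\kappa\mathcal H(\alpha)=O(\alpha\ln(1/\alpha))$. So (8) fails.

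(d) Lemma 2(a) and Theorem 1 give $T(2\eta(1-\eta))=0$ for $\eta>0$. If $\kappa<1$, Lemma 3(b) therefore applies once $\mathcal H(\eta)>\kappa$.

For $\kappa\ge1$ it suffices to show that $\mathcal H(e)+\mathcal H(\alpha)>\mathcal H(\eta)$ whenever $\alpha>0$ and $e=T(\alpha)$. This is clear if $\alpha>\eta$. Otherwise $\alpha<1/2$ and $\eta\ge e\ge\nu_1-\alpha/2>0$. Since $T$ depends only on $\eta$, we may take the target constant.

Consider a label sequence with $M(d)=k>0$. The curve $M$ is convex and eventually zero, so $M(d-2)>k$ and a minimizer has exactly $d/2$ runs of $+1$. It is right on the first point of each run, or that point could be dropped. The number of such sequences is thus at most

$$\binom{m+1}{d}\binom{m-d/2}{k}\le\binom{m+1}{d}\binom mk\Big(1-\frac d{2m}\Big)^k.$$

For $d\approx\alpha m$, the labels form such a sequence with $k=(e+o(1))m$ with high probability. Any set of sequences of probability tending to $1$ has at least $2^{m\mathcal H(\eta)-o(m)}$ members. Hence $\mathcal H(\eta)\le\mathcal H(\alpha)+\mathcal H(e)+e\log_2(1-\alpha/2)$, and the last term is negative. □

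At constant noise rates near $1/2$, the ranking suggested by KMNR's experiments is thus eventually reversed: MDL finds the target and GRM does not.

## 6. A Guarantee at Every Sample Size

So far the source has been fixed while $m$ grows. We now show that $\psi$ can be guaranteed uniformly, even when the complexity of the target is comparable to $m$. Guided by (7), put

$$\Phi_c=\hat\epsilon(d_c)+c\,d_c/m .$$

The *counter rule* chooses $\hat c\in\{1,\ldots,m+1\}$ to minimize $\Phi_c$. This choice depends only on the training curve. The rule then outputs the delayed hypothesis $g_{\hat c}\in F_{d_{\hat c}}$, where $g_c(x)=g_c(i)$ for $x\in(x_{i-1},x_i]$, with $x_0=0$ and $x_{m+1}=1$. Note that the output is not a training error minimizer.

**Theorem 4** *For every sample, $\Phi_{\hat c}\le\min_d\psi(\hat\epsilon(d),d/m)$. There is an absolute constant $C$ such that for every source and every $m\ge2$,*

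$$\mathbf E\max_{1\le c\le m+1}\big(\epsilon(g_c)-\Phi_c\big)_+\le C\sqrt{\ln m/m}. \tag{10}$$

*Consequently,*

$$\mathbf E\,\epsilon(g_{\hat c})\;\le\;\min_d\psi(\epsilon_{opt}(d),d/m)+C\sqrt{\ln m/m}.$$

No algorithm can certify less from $\hat\epsilon(d)$ and $d/m$. Indeed, the problems in (9) have $\hat\epsilon(d)\le e+o(1)$ at $d\approx\alpha m$, while $\epsilon^*$ is arbitrarily close to $\min\{\psi(e,\alpha),1/2\}$.

Two ideas behind the theorem are borrowed. Mistake bounds with the form of the linear pieces of $\psi$ appear in the analysis of tracking two experts by Blum and Burch (2000). Scoring each example before learning from it is progressive validation (Blum, Kalai, & Langford, 1999), which we run in the spatial order of the inputs.

**Proof:** By Lemma 1, $m\Phi_c=(c+1)V_c-cV_{c-1}$. These terms telescope, so for every $j\ge1$ and every $d$,

$$\frac1j\sum_{c=1}^j\Phi_c=\Big(1+\frac1j\Big)\frac{V_j}m\le\Big(1+\frac1j\Big)\Big(\hat\epsilon(d)+\frac{jd}{2m}\Big).$$

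Since $\Phi_c=\hat\epsilon(0)$ for all $c\ge m+1$, the first claim follows.

For (10), reveal the examples from left to right. Let $N(x)$ count the inputs below $x$, and put $\lambda(x)=(m-N(x))/(1-x)$. Let $\ell_c(x)$ be the probability that a fresh label at $x$ differs from $g_c(x)$. Define

$$Z_{c,i}=\int_{x_{i-1}}^{x_i}\lambda(x)\ell_c(x)\,dx-\mathbf 1[y_i\ne g_c(i)].$$

Given the first $i-1$ sorted examples, $g_c(i)$ is determined and $x_i$ has hazard rate $(m-i+1)/(1-x)$. So $Z_{c,i}$ has conditional mean zero, and $\int_{x_{i-1}}^{x_i}\lambda$ is a standard exponential variable. It follows that the conditional expectation of $\exp(tZ_{c,i})$ is at most $\exp(C't^2)$ for $0\le t\le1/2$, with $C'$ absolute. Therefore

$$\mathbf E\max_c\Big(\sum_{i=1}^mZ_{c,i}\Big)_+\le\frac{\ln(m+2)+C'mt^2}{t},$$

which is $O(\sqrt{m\ln m})$ for $t=\min\{1/2,\sqrt{\ln m/m}\}$.

By Lemma 1(a), $g_c$ makes at most $m\Phi_c$ mistakes on the sample. Since $\lambda$ vanishes beyond $x_m$,

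$$m\,\epsilon(g_c)\le m\Phi_c+\sum_{i=1}^mZ_{c,i}+\int_0^1|\lambda(x)-m|\,dx .$$

As $N(x)$ is binomial, $\mathbf E|\lambda(x)-m|\le\sqrt{mx/(1-x)}$, whose integral is $\pi\sqrt m/2$. This proves (10). The last claim follows because $\psi$ is concave and increasing and $\mathbf E\,\hat\epsilon(d)\le\epsilon_{opt}(d)$. □

In particular, the counter rule is consistent on every problem.

## 7. The Cost of Consistency for Penalty-Based Algorithms

KMNR asked whether some penalty could combine the quick start of MDL with the restraint of GRM, and found experimentally that constant multipliers could not. If restraint is taken to mean consistency on every problem, Theorem 2 lets us treat all penalty functions at once, without leaving the intervals problem.

**Theorem 5** *Fix a constant noise rate $\eta\in(0,1/2)$. Let $\sigma>0$ be small enough in terms of $\eta$, and let $s=s(m)$ be even with $s/m\to\sigma$.*

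(a) *There are targets $f_m\in F_s$ on which every penalty function that is consistent on all problems has $\rho(\tilde h_{\tilde d})\ge\sqrt{\eta\sigma}/10$ with high probability.*

(b) *On every target in $F_s$, the counter rule has $\mathbf E\,\rho(g_{\hat c})\le C_\eta\,\sigma\ln(1/\sigma)+o(1)$.*

**Proof:** A target in $F_s$ has at most $s+1$ intervals of constancy. On each, compare the counter of height $j$ with one that starts from the stationary law and reads the same labels. Their distance never grows, and it falls by $1$ whenever only one of them moves. So their numbers of upward moves differ by at most $j$, and

$$\mathbf E\,V_j\ge m\nu_j-j(s+1). \tag{11}$$

By Lemma 1(b), changing one example changes $V_j$ by at most $1$, so $V_j$ has variance $O(m)$. With high probability, therefore,

$$V_j/m\ge\nu_j-2j\sigma\quad\text{for all } j\ge0. \tag{12}$$

Only $1\le j\le1/\sigma$ need to be checked here.

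(a) Let $w=\sqrt{\eta\sigma}/4$. Divide $[0,1]$ into $s/2$ equal periods, and let $f_m$ be $+1$ on the first fraction $w$ of each and $-1$ on the rest. With high probability $\hat\epsilon(0)\le\eta+w<1/2$. Write $e=\hat\epsilon(\tilde d)$ and $\alpha=\tilde d/m$, and suppose that $\alpha\ge\sigma/4$. Since $G(e,\alpha)\le G(\hat\epsilon(0),0)$, condition (8) gives

$$\psi(e,\alpha)\le\eta+w. \tag{13}$$

Let $i$ attain the infimum defining $\psi(e,\alpha)$. Choose $i_0$, depending only on $\eta$, so that $2r^{\lfloor k/32\rfloor}\le\eta/(2k)$ for all $k>i_0$.

If $i\le i_0$, then (12) gives $\psi(e,\alpha)\ge(1+1/i)\nu_i-4i_0\sigma$. By the strict inequality in Lemma 2(d), this contradicts (13) when $\sigma$ is small.

If $i>i_0$, apply (12) with $j=\lfloor i/32\rfloor$:

$$e+\frac{i\alpha}2\;\ge\;\nu_j-2j\sigma+\frac{(i-j)\sigma}{8}\;\ge\;\eta-r^j+\frac{i\sigma}{18}.$$

Multiplying by $1+1/i$ gives

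$$\psi(e,\alpha)\;\ge\;\eta+\frac{\eta}{2i}+\frac{i\sigma}{18}\;\ge\;\eta+\frac{\sqrt{\eta\sigma}}3,$$

which again contradicts (13).

Hence $\tilde d<\sigma m/4$, and the output is constant on a fraction at least $1/2-o(1)$ of the periods. On each of these it is wrong on a fraction at least $w$. So $\rho\ge(1/2-o(1))w$.

(b) Comparison with the target gives $\mathbf E\,V_{2j}\le m\eta+js$. Averaging $\Phi_c$ over $j<c\le2j$ and using (11),

$$\mathbf E\,\Phi_{\hat c}\le\frac{(2j+1)\,\mathbf E V_{2j}-(j+1)\,\mathbf E V_j}{jm}\le\eta+2r^j+\frac{5j(s+1)}m .$$

Take $j=\lceil\ln\sigma/\ln r\rceil$, apply (10), and use $\rho=(\epsilon-\eta)/(1-2\eta)$. □

## 8. Conclusions

For the intervals problem, the function $\psi$, capped at $1/2$, plays three roles. It is the supremum of the optimal errors compatible with a given training error and complexity. It is the smallest error that an algorithm can guarantee from those two numbers. And it is the boundary between the consistent and the inconsistent penalty-based algorithms.

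The logarithm that KMNR removed from GRM is indeed unnecessary here, but a factor $\sqrt2$ is needed in its place. The MDL penalty has the wrong order in $d/m$ once the noise is allowed to vary.

Our results have limits. They concern penalties that depend on $d$ and $m$ through $d/m$. The value $10/21$ is an upper bound on the noise rate at which GRM first fails, and we have not located that rate exactly. For the training error minimizers, Corollary 1 holds one source at a time, while the uniform guarantee of Theorem 4 uses the delayed hypotheses. We do not know whether the minimizers obey the same bound uniformly.
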